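\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Maj}{\mathsf{Maj}}

\title{In Large Odd Dimension, Majority Solves the Li-M\'edard Problem at Every Order Below the Reverse Hypercontractive Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnes and \"Ozg\"ur studied the moments $N_\alpha(f)=\sum_y (T_pf(y))^\alpha$ of a noisy balanced Boolean function for all real $\alpha$, and their example shows that dictators can lose at negative orders. We identify the winner. For every noise level $0<p<\frac12$ and every $\alpha<1-(1-2p)^{-2}$, majority is the unique maximizer of $N_\alpha$, up to symmetries of the cube, in all sufficiently large odd dimensions. These are the negative orders at which the largest normalized moment grows exponentially with the dimension. The conclusion holds in every odd dimension if $p$ is fixed and $\alpha$ is sufficiently negative, or if $\alpha<0$ is fixed and $p$ is sufficiently small. Under the same assumptions, majority maximizes the R\'enyi divergence of order $1-\alpha$ between the two conditional laws of the channel output.
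\end{abstract}

\section{Introduction}

Let $X$ be uniform on $\{0,1\}^n$, and obtain $Y$ by flipping each bit of $X$ independently with probability $0<p<\frac12$. Put $\rho=1-2p$. Courtade and Kumar \cite{ck} asked which Boolean function $f$ makes $I(f(X);Y)$ largest, and predicted that the answer is a dictator $f(x)=x_i$. Li and M\'edard \cite{lm} posed the corresponding question, at a fixed mean, for the moments of the posterior probability $T_pf(y)=\mathbb P(f(X)=1\mid Y=y)$. Barnes and \"Ozg\"ur \cite{bo} connected the two problems by treating
\[
N_\alpha(f)=\sum_{y\in\{0,1\}^n}(T_pf(y))^\alpha,
\qquad
N^{\mathsf{sym}}_\alpha(f)=N_\alpha(f)+N_\alpha(1-f)
\]
as functions of $\alpha$ on the whole real line. By Laguerre's rule of signs, the difference between the values for a balanced $f$ and for a dictator has at most four zeros, unless it vanishes identically. For three-bit majority, two of the zeros are $0$ and $1$, a third lies above $2$, and the fourth moves across the origin as $p$ varies. To the left of all four zeros the dictator loses.

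Much is now known about positive orders. The Courtade-Kumar conjecture was proved in \cite{kt,cg,mb} and the Li-M\'edard conjecture in \cite{yu78}. Among balanced functions, dictators are extremal at every noise level for $\frac12\le\alpha\le9.861\ldots$, and the upper endpoint is sharp \cite{kyhalf,kyhigh}. See also \cite{jmw} for the symmetrized moments and \cite{kd} for open problems.

This paper asks which function wins on the other side of the leftmost zero. At negative orders, $N_\alpha$ measures how strongly an observation can rule out a value of $f$. It is closely related to the problem of testing that value. If $P^f_j$ is the law of $Y$ given $f(X)=j$, then the R\'enyi divergence
\[
D_\gamma(f)=\frac1{\gamma-1}\log\sum_y P_0^f(y)^\gamma P_1^f(y)^{1-\gamma}
\]
involves the power $\alpha=1-\gamma$ of $T_pf$. At $\gamma=\frac12$, dictators maximize $D_\gamma$ among balanced functions by the Hellinger inequality of \cite{hel}.

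Our contribution is an exact solution of both problems, in large odd dimension, for all orders below
\[
\alpha_c(p)=1-\frac1{\rho^2}=-\frac{4p(1-p)}{(1-2p)^2},
\]
or equivalently for $\gamma>\rho^{-2}$. The optimal function is $\Maj_n$, the majority of all $n$ bits. Since $\alpha_c(p)\sim-4p$, this range exhausts the negative half-line as $p\to0$.

Three lines of earlier work are closest to this result. Majority is known to be optimal at positive orders that are large in terms of the dimension \cite{mo,lm}. Borell's reverse hypercontractive inequality \cite{borell,morss} bounds the negative moments for $\alpha>\alpha_c$, but gives no bound for indicators when $\alpha\le\alpha_c$. Finally, for exponentially small sets, Kirshner and Samorodnitsky \cite{ks} showed that Hamming balls are stablest up to polynomial factors, and Yu \cite{yubl} obtained sharp exponents for the moment problem. We know of no earlier determination of the maximizer at a fixed negative order in large dimension.

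Counting zeros is of little help here, because $T_p\Maj_n$ takes $n+1$ values. Instead we show that reverse hypercontractivity is restored below $\alpha_c$ if the measure is tilted and the function is monotone. This yields optimality of majority up to a factor $1+o(1)$. We then remove the error by superimposing many randomly permuted copies of a supposed counterexample.

\section{Main Results}

Two functions, or two sets, are \emph{equivalent} if they differ by permuting and flipping coordinates. Let $|x|$ denote Hamming weight and let $f_r$ be the indicator of $\{|x|\ge r\}$. Thus $\Maj_n=f_{(n+1)/2}$ for odd $n$. Logarithms are natural. The first theorem covers majority together with the other Hamming balls whose measure is bounded away from $0$ and $1$.

\begin{thm}\label{thm1}
Fix $0<p_1<\frac12$, $\alpha_1<\alpha_c(p_1)$ and $\Delta\ge1$. There is an $n_0=n_0(p_1,\alpha_1,\Delta)$ with the following property. Suppose that $n\ge n_0$, $0<p\le p_1$, $\alpha\le\alpha_1$, and that $r$ is an integer with $|r-\frac n2|\le\Delta\sqrt n$. Then every Boolean $f$ with the same mean as $f_r$ satisfies
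\begin{equation}\label{main}
N_\alpha(f)\le N_\alpha(f_r),\qquad
N^{\mathsf{sym}}_\alpha(f)\le N^{\mathsf{sym}}_\alpha(f_r),\qquad
D_{1-\alpha}(f)\le D_{1-\alpha}(f_r).
\end{equation}
Each inequality is strict unless $f$ is equivalent to $f_r$.
\end{thm}

A single $n_0$ serves all smaller orders and all smaller noise levels. This uniformity leads to thresholds that do not depend on the dimension.

\begin{thm}\label{thm2}
For each $0<p<\frac12$ there is an $\alpha_0(p)<0$, and for each $\alpha_1<0$ there is a $p_0(\alpha_1)>0$, such that the following holds. Assume either that $\alpha\le\alpha_0(p)$, or that $\alpha\le\alpha_1$ and $0<p\le p_0(\alpha_1)$. Then, for every odd $n$, the balanced maximizers of each of $N_\alpha$, $N^{\mathsf{sym}}_\alpha$ and $D_{1-\alpha}$ are exactly the functions equivalent to $\Maj_n$.
\end{thm}

The next statement explains the role of $\alpha_c$.

\begin{prop}\label{growth}
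Fix $0<p<\frac12$ and $\alpha<0$. For odd $n$, let $\mathcal M_n$ be the maximum of $2^{-n}N_\alpha(f)$ over balanced $f$. If $\alpha>\alpha_c(p)$, then $\mathcal M_n\le2^{|\alpha|/(1-(1-\alpha)\rho^2)}$. If $\alpha<\alpha_c(p)$, then $\log\mathcal M_n=n\Lambda+O(\log n)$, where
\[
\Lambda=\max_{t\ge0}\ \log\frac{(\cosh t+\rho\sinh t)^\alpha+(\cosh t-\rho\sinh t)^\alpha}{2}>0 .
\]
If $\alpha=\alpha_c(p)$, then $\log\mathcal M_n=o(n)$.
\end{prop}

Some restriction on $\alpha$ in terms of $p$ is necessary in Theorem \ref{thm1}, as Section \ref{example} shows. We do not claim that majority stops being optimal exactly at $\alpha_c$, and we do not determine the optimizers for $\alpha_c\le\alpha<\frac12$. We have not computed $n_0$, $\alpha_0$ or $p_0$.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

Write $s=-\alpha$, $\ell=\log\frac{1-p}p$ and $B=\{|x|\ge r\}$. Let $K(x,y)$ be the transition probability of the channel, and put
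\[
u_A(y)=T_p1_A(y)=\sum_{x\in A}K(x,y),\qquad F(A)=\sum_y\Phi(u_A(y)).
\]
Here $\Phi$ is either $u^{-s}$ or $u^{-s}(1-u)^{1+s}$. Both are decreasing and strictly convex on $(0,1]$, since
\begin{equation}\label{phiprime}
-\Phi'(u)=su^{-s-1}\qquad\text{or}\qquad-\Phi'(u)=(s+u)u^{-s-1}(1-u)^s .
\end{equation}
We have $P_1^f=u_A/|A|$ and $P_0^f=(1-u_A)/(2^n-|A|)$ for $f=1_A$. So the first and third parts of \eqref{main} say that $B$ maximizes $F$ among sets of its size. The second part follows by applying the first to both $f$ and $1-f$, with $\Delta+1$ in place of $\Delta$.

The letters $c,C$ denote positive constants that depend only on $p_1,\alpha_1,\Delta$ and may change from line to line. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the other parameters. Until Section \ref{finish}, $n$ is large.

\subsection{Shifted sets}

Call a set \emph{shifted} if it is closed under changing a $0$ to a $1$ and under moving a $1$ to an earlier vacant position. If a shifted set contains $z$, then it contains every $z'$ of the same weight whose prefix sums are all at least those of $z$. The following compression argument is standard in this subject \cite{mo,ck,lm,kyhigh}. The appendix contains a proof.

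\begin{lem}\label{shift}
For every nonempty $A$ there is a shifted set $A^*$ of the same size with $F(A^*)\ge F(A)$, and equality forces $A^*$ to be equivalent to $A$. If $A\subseteq B$ then $A^*\subseteq B$, and if $A\supseteq B$ then $A^*\supseteq B$.
\end{lem}

It therefore suffices to show that a shifted set with $|A|=|B|$ and $F(A)\ge F(B)$ equals $B$.

Let $a_k$ be the density of $A$ in the layer $\{|x|=k\}$. For shifted $A$, double counting shows that $a_k$ is nondecreasing. The ratios $\omega_k=\binom nk/\binom nr$ satisfy
\begin{equation}\label{omega}
\omega_k\le C,\qquad\sum_k\omega_k\le C\sqrt n,\qquad\omega_k=1+o(1)\ \text{ for }|k-r|\le n^{1/4}.
\end{equation}
If $A$ is shifted and $|A|=|B|$, then $(1-a_r)\binom nr\le|B\setminus A|=|A\setminus B|\le a_r2^n$. In particular $a_r\ge1/n$.

\subsection{Reverse hypercontractivity after tilting}

Put $m_0(h)=1-p+pe^h$, $m_1(h)=p+(1-p)e^h$ and $\varphi(h)=\log(m_1(h)/m_0(h))$. Then
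\[
\tanh\frac{\varphi(h)}2=\rho\tanh\frac h2,\qquad\varphi'(h)=\frac{\sinh\varphi(h)}{\sinh h}.
\]
The function $\varphi$ is odd, increasing, and strictly concave on $[0,\infty)$, with $\varphi'(0)=\rho$ and $\varphi(\infty)=\ell$. Hence
\[
\chi(h)=h-\varphi\big((1+s)\varphi(h)\big)
\]
is strictly convex on $[0,\infty)$. It has a positive zero $\lambda$ exactly when $(1+s)\rho^2>1$, that is, when $\alpha<\alpha_c(p)$. This zero is unique, and it increases with $\rho$ and with $s$. Set
\[
\mu=\varphi(\lambda),\qquad\sigma=s\mu .
\]
In the range of Theorem \ref{thm1} we have $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$. In this subsection we assume only that $p\le p_1$ and $\sigma\ge\sigma_0$. For a given $p$, every value $\sigma>0$ occurs: solve $\lambda=\varphi(\varphi(\lambda)+\sigma)$ and take $s=\sigma/\varphi(\lambda)$.

For one pair of bits, consider the law proportional to $K(x,y)e^{hx}m_y(h)^{-1-s}$. The odds of $x=1$ are $e^{\chi(h)}$, and the odds of $y=1$ are $e^{-s\varphi(h)}$. Let $Q$ be the product of $n$ copies of this law at $h=\lambda$. From now on $(X,Y)$ has law $Q$, and $Q_y$ is the law of $X$ given $Y=y$. Thus $X$ is uniform, and the bits of $Y$ have mean $b=1/(1+e^\sigma)$. The numbers $\pi_j=Q(X_i=1\mid Y_i=j)$ satisfy $\pi_0<\pi_1$ and
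\begin{equation}\label{pi}
(1-b)\pi_0+b\pi_1=\tfrac12,\qquad c\le\tfrac12-b\le\pi_0\le\tfrac12 .
\end{equation}
Since $\pi_0/(1-\pi_0)=e^{\lambda-\ell}$, we get $\lambda\ge\ell-C$. Also $\lambda=\varphi(\mu+\sigma)\ge c$, and concavity gives $\mu\ge(\lambda/\ell)\varphi(\ell)=(\lambda/\ell)\log\cosh\ell$. Consequently
\begin{equation}\label{sizes}
\ell\ge c,\qquad c\ell\le\mu\le\lambda\le\ell .
\end{equation}
We write $\|V\|_t=(\E V^t)^{1/t}$ for $t\ne0$, and $e_i$ for the $i$th unit vector.

\begin{lem}\label{rhc}
There are constants $\eta,\kappa\in(0,1)$ for which the following holds with $q=\kappa/\lambda$. If $G\ge0$ is not identically zero and
\begin{equation}\label{mono}
G(x+e_i)\ge e^{-\lambda}G(x)\quad\text{whenever }x_i=0,
\end{equation}
then $\|\E[G(X)\mid Y]\|_{-(1+\eta)s}\ge\|G(X)\|_q$.
\end{lem}

\begin{proof}
By continuity we may assume $G>0$. First let $n=1$. After scaling, $G(x)=e^{tx}$ with $t\ge-\lambda$. Put $W=\E[G\mid Y]=m_Y(\lambda+t)/m_Y(\lambda)$ and
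\[
\psi(h)=-\frac1s\log\frac{m_0(h)^{-s}+m_1(h)^{-s}}2-\frac h2 .
\]
Then $\log\|W\|_{-s}=\frac t2+\psi(\lambda+t)-\psi(\lambda)$ and $\psi'=\frac12\tanh(\chi/2)$.

We need a uniform lower bound on $|\chi|$. Let $g(x)=\sinh(x)/x$. Since $\log g$ is convex and vanishes at $0$, we have $g(x+x')\ge g(x)g(x')$ for $x,x'\ge0$. For $\lambda/2\le h\le\lambda$ we have $h-\chi(h)\le\lambda$ and $s\varphi(h)\ge\sigma/2$, so
\[
1-\chi'(h)=\frac{\sinh(h-\chi(h))}{\sinh h}\cdot\frac{g(\varphi(h))}{g((1+s)\varphi(h))}
\le\frac{\sinh\lambda}{\sinh h}\cdot\frac1{g(\sigma_0/2)} .
\]
As $\lambda\ge c$, there is a constant $0<h_0\le\lambda/2$ such that $\chi'\ge c$ on $[\lambda-h_0,\lambda]$. Convexity and $\chi(0)=\chi(\lambda)=0$ now give $|\chi(h)|\ge c\min(|h-\lambda|,1)$ for all $h\ge\lambda/2$. On $(0,\infty)$ the sign of $\chi$ is that of $h-\lambda$. Integrating $\psi'$ yields
\begin{equation}\label{gap}
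\log\|W\|_{-s}\ge\frac t2+c\min(t^2,|t|)\qquad(t\ge-\lambda).
\end{equation}

Next we change the exponent $-s$. The derivative of $\log\|W\|_{-\tau}$ in $\tau$ is $-\mathcal D_\tau/\tau^2$, where $\mathcal D_\tau$ is the relative entropy of the law of $Y$ tilted by $W^{-\tau}$ with respect to the untilted law. The two values of $\log W$ differ by at most $|t|$, so $\mathcal D_\tau\le\tau|t|$. If $|t|\le\mu/4$, then the tilted odds of $Y=1$ are at most $e^{-\sigma/2}$ for $0\le\tau\le2s$. In that range
\[
\mathcal D_\tau=\int_0^\tau\tau'\operatorname{Var}_{\tau'}(\log W)\,d\tau'\le\tfrac12\tau^2t^2e^{-\sigma/2}.
\]
Since $\mu\ge c$ and $se^{-\sigma/2}=\sigma e^{-\sigma/2}/\mu\le C$, these two bounds give
\begin{equation}\label{slack}
\log\|W\|_{-s}-\log\|W\|_{-(1+\eta)s}\le C\eta\min(t^2,|t|).
\end{equation}

On the other side, $\log\|G\|_q=\frac t2+\frac1q\log\cosh\frac{qt}2\le\frac t2+\frac{qt^2}8$. Choose a constant $t_0$ with $e^{-t_0/4}\le\pi_0$. For $-\lambda\le t\le t_0$ we have $qt^2\le C\kappa\min(t^2,|t|)$, so \eqref{gap} and \eqref{slack} prove the claim when $\eta$ and $\kappa$ are small. For $t\ge t_0$, note that $e^{-t}\|G\|_q$ decreases in $t$. If $\kappa$ is small enough that $q\le2/t_0$, then $\|G\|_q\le e^{t-t_0/4}\le\pi_0e^t\le W$. This settles $n=1$.

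The induction is the usual one for reverse hypercontractivity \cite{borell,morss}. Put $s'=(1+\eta)s$ and $W_j=\E[G(X_{<n},j)\mid Y_{<n}]$. Then $W_1\ge e^{-\lambda}W_0$, so the one-bit inequality applies in the last coordinate. Together with the superadditivity of $\|\cdot\|_{-s'/q}$ on positive functions, it gives
\[
\|\E[G\mid Y]\|_{-s'}^q\ge\Big\|\frac{W_0^q+W_1^q}2\Big\|_{-s'/q}\ge\frac{\|W_0\|_{-s'}^q+\|W_1\|_{-s'}^q}2 .
\]
Both sections of $G$ satisfy \eqref{mono}, so the right side is at least $\|G\|_q^q$ by induction.
\end{proof}

Condition \eqref{mono} cannot be dropped. The function $\psi$ is even, and its second minimum at $-\lambda$ would rule out every $q>0$.

To apply the lemma to sets, let $M(y)=\prod_im_{y_i}(\lambda)$ and define
\[
U_A(y)=\frac{e^{\lambda r}u_A(y)}{M(y)}=\E\big[1_A(X)e^{-\lambda(|X|-r)}\mid Y=y\big],
\qquad
\mathcal Z=e^{s\lambda r}\sum_yM(y)^{-s}.
\]
The law of $Y$ is proportional to $M^{-s}$. Hence
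\begin{equation}\label{Z}
\sum_yu_A(y)^{-s}=\mathcal Z\,\E U_A(Y)^{-s},\qquad U_B\le1 .
\end{equation}
If $A$ is shifted and $a_r\ge1/n$, then $G=1_Ae^{-\lambda(|x|-r)}$ satisfies \eqref{mono} and $\E G^q\ge a_r\binom nr2^{-n}\ge n^{-2}$. Therefore
\begin{equation}\label{crude}
\|U_A(Y)\|_{-(1+\eta)s}\ge n^{-2/q}.
\end{equation}

\subsection{The case $s\ell>\log^3n$}\label{large}

This is the easier case, because the single point $y=0$ dominates the sum. Suppose that $A\ne B$ is shifted, $|A|=|B|$ and $F(A)\ge F(B)$. Then $\varepsilon=1-a_r>0$. Put $u_0=u_B(0)\le\frac12$ and $V(y)=u_A(y)/u_0$. The function $V$ is nondecreasing in each coordinate.

The weight $K(x,0)$ drops by a factor $e^{\ell}$ from each layer to the next. At least $\varepsilon\binom nr$ points of $B$ have been replaced by points of weight below $r$. Also $u_0\le C\binom nrp^r(1-p)^{n-r}$ by \eqref{omega}. Thus
\begin{equation}\label{V0}
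V(0)\ge1+c\varepsilon(e^\ell-1)\ge e^{c\varepsilon\ell}.
\end{equation}
In particular $V\ge1$, and so $\Phi(u_A(y))\le\Phi(u_0)V(y)^{-s}$ for both choices of $\Phi$.

Apply \eqref{crude} with the auxiliary order $s_*$ for which $\sigma_*=\eta^{-1}\log n$. By \eqref{sizes}, $s_*/q_*\le C\log n$ and $s'=(1+\eta)s_*\le s/2$. For this order, $Q(Y=y)\ge ce^{-\sigma_*|y|}$ and $U_A(y)\le V(y)e^{-\mu_*|y|}$, the latter because $U_B(0)\le1$. We obtain
\begin{equation}\label{tail}
\sum_yn^{|y|}V(y)^{-s'}\le e^{C\log^2n}.
\end{equation}
Since $F(A)\ge\Phi(u_0)$, it follows that $1\le V(0)^{-s/2}e^{C\log^2n}$. Then \eqref{V0} gives $\varepsilon\le C/\log n$.

By symmetry, $u_B(e_i)/u_0\ge\frac rne^\ell+(1-\frac rn)e^{-\ell}$, while $u_{B\setminus A}(e_i)\le e^\ell\varepsilon u_0$. Hence $V(y)\ge(1-o(1))\cosh\ell\ge e^{c\ell}$ for every $y\ne0$. Inserting this in \eqref{tail} shows that
\begin{equation}\label{tail2}
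\sum_{y\ne0}n^{|y|}V(y)^{-s}\le e^{-cs\ell}.
\end{equation}

Let $z(y)=u_{B\setminus A}(y)/u_B(y)$. Its average over any layer is at most $\varepsilon$, so $z(y)\le n^{|y|}\varepsilon$. We claim that
\[
\Phi(u_A(y))-\Phi(u_B(y))\le4(s+1)z(y)\Phi(u_0)V(y)^{-s}.
\]
This is immediate if $z\ge\frac12$. Otherwise $u_B-u_A\le2zu_A$, so by convexity the left side is at most $2zu_A|\Phi'(u_A)|$, and \eqref{phiprime} gives the claim. We sum it over $y\ne0$ using \eqref{tail2}, and use \eqref{V0} at $y=0$. The result is
\[
\frac{F(A)-F(B)}{\Phi(u_0)}\le-(1-e^{-c\varepsilon s\ell})+4(s+1)\varepsilon e^{-cs\ell}\le-\frac\varepsilon2+o(\varepsilon)<0,
\]
a contradiction.

\subsection{Conditioning on the weight}

We now turn to the case $s\ell\le\log^3n$, which occupies this subsection and the next two. Here $s$, $\lambda$ and
\[
\vartheta=s/q=s\lambda/\kappa
\]
all lie in $[c,C\log^3n]$. The bound \eqref{crude} loses a power of $n$ because $U_A$ is governed by weights very close to $r$, whereas $|X|$ fluctuates by about $\sqrt n$. To avoid this loss we compare $Q_y$ conditioned on $|X|$ with an unconditioned product law.

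Put
\[
w=n^{1/100},\qquad L=\lceil w\rceil,\qquad H=\lceil n^{0.27}\rceil,\qquad J=\lfloor n^{2/3}\rfloor .
\]
A quantity is \emph{negligible} if it is $O(e^{-cw^2})$. Let $E_1$ and $E_2$ be the first and last $J$ coordinates, let $E=E_1\cup E_2$, and let $I$ be the interval between them. For $z\in\mathbb R^n$ define the seminorm
\[
\|z\|_*=\max_{I'}\Big|\sum_{i\in I'}z_i-\frac{|I'|}{|I|}\sum_{i\in I}z_i\Big|,
\]
where $I'$ ranges over initial segments of $I$. Note that $\|e_i\|_*\le1$ and $\|1_I\|_*=0$. Hoeffding's inequality holds for sampling without replacement \cite{hoeffding}. So if $S$ is a uniformly random $t$-subset of a nonempty $\Omega\subseteq I$, then outside an event of negligible probability
\begin{equation}\label{sample}
\|1_S\|_*\le w\sqrt t+\frac t{|\Omega|}\|1_\Omega\|_* .
\end{equation}

We use the following terms.
\begin{itemize}
\item A point $y$ is \emph{typical} if $\big||y_E|-2Jb\big|\le w\sqrt J$ and $\big||y_I|-b|I|\big|\le w\sqrt n$.
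\item A string $\xi\in\{0,1\}^E$ is \emph{central} if $\big||\xi|-J\big|\le2w\sqrt J$.
\item A pair $(y,y')$ is \emph{good} if $y$ is typical, $y_E=y'_E$, the two points differ in at most $2w\sqrt n$ coordinates, $\|y-y'\|_*\le H/2$, and $\|y\|_*\le w\min(|y_I|,|I|-|y_I|)^{1/2}$.
\end{itemize}
For typical $y$, equation \eqref{pi} shows that $X_E$ is central outside a set of negligible $Q_y$-probability. Let $R(y)=Q_y(|X_I|=r-J)$. This number depends only on $|y_I|$.

\begin{lem}\label{couple}
Let $y$ be typical, let $\xi$ be central, and let $|k-r|\le L$.
\begin{itemize}
\item[(a)] $Q_y(|X|=k\mid X_E=\xi)=(1+O(n^{-1/10}))R(y)$.
\item[(b)] For every $j$, $Q_y(|X|=j)\le(1+O(n^{-1/10}))R(y)e^{Cw|j-r|/\sqrt n}$.
\item[(c)] If $(y,y')$ is good, then $X\sim Q_y(\,\cdot\mid X_E=\xi,|X|=k)$ and $X'\sim Q_{y'}(\,\cdot\mid X_E=\xi)$ can be coupled so that $\|X-X'\|_*\le H$ outside an event of negligible probability.
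\end{itemize}
The same statements hold for the uniform law, viewed as the case $b=0$, $\pi_0=\frac12$, $y=y'=0$.
\end{lem}

\begin{proof}
Let $P(t)=Q_y(|X_I|=t)$. The law of a sum of independent Bernoulli variables is log-concave, and by Darroch's theorem \cite{darroch} its modes are within $1$ of its mean. Here the mean is $r-J+O(w\sqrt n)$, and at least $n/3$ of the summands have parameter $\pi_0\in[c,\frac12]$. Tilting by $e^{ht}$ with $|h|\le1$ gives another such law and moves the mean by at least $c|h|n$. If $t=r-J+O(w\sqrt n)$, tilts with $h=\pm Cw/\sqrt n$ therefore place the modes on either side of $\{t,t+1\}$. Hence
\begin{equation}\label{ratio}
P(t+1)/P(t)=1+O(w/\sqrt n)\qquad\text{for }t=r-J+O(w\sqrt n).
\end{equation}
Part (a) follows, since $k-|\xi|=r-J+O(w\sqrt J)$ and $w^2\sqrt{J/n}\le n^{-1/10}$.

By log-concavity and \eqref{ratio}, $P(t)\le R(y)e^{Cw|t-r+J|/\sqrt n}$ for all $t$. Put $t=j-|X_E|$ and average. The variable $|X_E|$ has mean within $w\sqrt J$ of $J$ and is sub-Gaussian with variance proxy $O(J)$. This proves (b).

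For (c), let $X''\sim Q_y(\,\cdot\mid X_E=\xi)$, and divide $I$ into two classes according to the value of $y_i$. A mode has probability at least $1/(n+1)$, so \eqref{ratio} gives $P(k-|\xi|)\ge e^{-Cw^2}$. Hoeffding's inequality, applied with a larger constant, now shows that the class counts of both $X$ and $X''$ are within $O(w\sqrt n)$ of their unconditioned means, apart from a negligible event. Given these counts, the ones in each class form a uniformly random subset. Choose the subsets for $X$ and $X''$ to be nested. In a class $\Omega$, their difference is then a uniformly random subset of size $t=O(w\sqrt n)$. Goodness gives $\|1_\Omega\|_*=\|y\|_*\le w\sqrt{|\Omega|}$, so the right side of \eqref{sample} is at most $2w\sqrt t=O(n^{0.265})=o(H)$.

Finally, obtain $X'$ from $X''$ by resampling the coordinates where $y$ and $y'$ differ. The vector $X''-X'$ has independent coordinates and mean $(\pi_1-\pi_0)(y-y')$, and it is supported on those at most $2w\sqrt n$ coordinates. By Hoeffding's inequality its seminorm is at most $H/2+O(n^{0.265})$ outside a negligible event.
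\end{proof}

\subsection{An approximate inequality}

Fix constants with $1-e^{-\kappa}<\kappa_-<\kappa_+<e^\kappa-1$. For a set $A$ define
\[
v^+=\frac{|A\setminus B|}{\binom nr},\qquad v^-=\frac{|B\setminus A|}{\binom nr},\qquad\Gamma(A)=1+\kappa_+v^+-\kappa_-v^- .
\]
The strict inequality $\kappa_-<\kappa_+$ comes from the spacing between layers. It is what will make the final result exact.

\begin{prop}\label{approx}
Suppose that $s\ell\le\log^3n$. If $A$ is shifted, $a_r\ge1/n$ and $\Gamma(A)\ge\frac12$, then
\[
\frac{F(A)}{F(B)}\le(1+n^{-1/25})\,\Gamma(A)^{-\vartheta}+\frac1n .
\]
\end{prop}

\begin{proof}
\emph{Step 1: a test function.} For $|k-r|\le L$ put $H_k=H+2(r+L-k)\in[H,2H]$. Let $\mathcal A_k$ be the set of all $x\in\{0,1\}^n$ for which $A$ contains every $z$ with
\[
|z|=k,\qquad z_E=x_E,\qquad\|z-x\|_*\le H_k .
\]
For integers $k>r+L$, let $\mathcal A_k$ be the whole cube.

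If $x\in\mathcal A_k$, then $x\in\mathcal A_{k+1}$, and also $x+e_i\in\mathcal A_{k+1}$ whenever $x_i=0$. To check this for $k<r+L$, take a point $z$ of weight $k+1$ that meets the displayed conditions for $x$ or for $x+e_i$. Delete a one from $z$: the one at $i$ if we are considering $x+e_i$ with $i\in E$, and any one in $I$ otherwise. Since $H_k=H_{k+1}+2$, the resulting point meets the conditions for $x$ at weight $k$. It lies in $A$, and therefore so does $z$.

Let $\theta(x)=\min\{k\ge r-L:x\in\mathcal A_k\}$ and $G=e^{-\lambda(\theta-r)}$. By the previous paragraph, $G$ satisfies \eqref{mono} and
\begin{equation}\label{Gsum}
G=(1-e^{-\lambda})\sum_{k\ge r-L}e^{-\lambda(k-r)}1_{\mathcal A_k},\qquad
G^q=(1-e^{-\kappa})\sum_{k\ge r-L}e^{-\kappa(k-r)}1_{\mathcal A_k}.
\end{equation}

\emph{Step 2: the norm of $G$.} We first show that
\begin{equation}\label{dens}
2^{-n}|\mathcal A_k|\ge(1-O(n^{-1/20}))a_k-O(e^{-cw^2})\qquad(|k-r|\le L).
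\end{equation}
Call a point $z$ of weight $k$ \emph{interior} if $A$ contains every $z'$ of weight $k$ with $z'_E=z_E$ and $\|z'-z\|_*\le3H$. Take $z\in A$ of weight $k$, and form $z^+$ by moving $3H$ ones from $E_2$ to vacant positions in $E_1$. Then $z^+$ is interior. Indeed, the move raises every prefix sum ending in $I$ by $3H$, so each point $z'$ tested in the definition has all its prefix sums at least those of $z$.

Group the layer by the counts $(t_1,t_2)$ in $E_1$ and $E_2$. A uniformly random move carries the uniform law on the group $(t_1,t_2)$ to the uniform law on the group $(t_1+3H,t_2-3H)$. So the density of interior points in the second group is at least the density of $A$ in the first. All but a negligible fraction of the layer has $|t_i-J/2|\le w\sqrt J$ for $i=1,2$. In that range the ratio of the two group sizes is
\[
\frac{\binom J{t_1+3H}\binom J{t_2-3H}}{\binom J{t_1}\binom J{t_2}}=e^{O(Hw/\sqrt J)}=1+O(n^{-1/20}).
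\]
Thus the density of interior points in the layer is at least an expression of the form on the right of \eqref{dens}.

Now use Lemma \ref{couple} for the uniform law. By (a), the probability of a central $\xi$ under the uniform law on layer $k$ is at most $1+O(n^{-1/10})$ times its probability under the uniform law on the cube. Noncentral strings have negligible probability on the layer. In the coupling of (c), if $X$ is interior and $\|X-X'\|_*\le H$, then $X'\in\mathcal A_k$ because $H+H_k\le3H$. This proves \eqref{dens}.

By \eqref{omega} and the monotonicity of $a_k$,
\[
v^+\le(1+o(1))\sum_{k=r-L}^{r-1}a_k+C\sqrt n\,a_{r-L},\qquad v^-\ge(1-o(1))\sum_{k=r}^{r+L}(1-a_k).
\]
Since $e^{\kappa L}/\sqrt n\to\infty$, the choice of $\kappa_\pm$ gives
\[
1+(1-e^{-\kappa})\Big[\sum_{k=r-L}^{r-1}e^{\kappa(r-k)}a_k-\sum_{k=r}^{r+L}e^{-\kappa(k-r)}(1-a_k)\Big]\ge\Gamma(A).
\]
Together with \eqref{Gsum}, \eqref{dens} and $\Gamma(A)\ge\frac12$, this shows that $\E G^q\ge(1-O(n^{-1/20}))\Gamma(A)$. Put $W(y)=\E[G\mid Y=y]$. Lemma \ref{rhc} yields
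\begin{equation}\label{Wbound}
\E W(Y)^{-s}\le(\E G^q)^{-\vartheta}\le(1+O(\vartheta n^{-1/20}))\,\Gamma(A)^{-\vartheta}.
\end{equation}

\emph{Step 3: pointwise bounds.} Let $\tilde R=R/(1-e^{-\lambda})$. Summing Lemma \ref{couple}(b) against $e^{-\lambda(j-r)}$ over $j\ge r$ gives, for typical $y$,
\begin{equation}\label{UB}
U_B(y)\le(1+O(n^{-1/10}))\tilde R(y).
\end{equation}
Let $(y,y')$ be good and $|k-r|\le L$. In the coupling of Lemma \ref{couple}(c), the conditions $X'\in\mathcal A_k$ and $\|X-X'\|_*\le H$ force $X\in A$. Summing over central $\xi$ and using (a), we get
\[
Q_y(X\in A,\ |X|=k)\ge(1-O(n^{-1/10}))R(y)\big(Q_{y'}(\mathcal A_k)-O(e^{-cw^2})\big).
\]
Multiply by $e^{-\lambda(k-r)}$ and sum over $k$. The errors remain negligible because $\lambda L=o(w^2)$. The terms with $k>r+L$ contribute at most $e^{-\lambda L}$ to $G$. So for a constant $c_1>0$,
\begin{equation}\label{UA}
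U_A(y)\ge(1-O(n^{-1/10}))\tilde R(y)\big(W(y')-e^{-2c_1w}\big).
\end{equation}

\emph{Step 4: averaging.} Construct a second copy $Y'$ of $Y$ as follows. Take $Y'_E=Y_E$, take $|Y'_I|$ independent of $|Y_I|$, and given these counts let the supports in $I$ be nested uniformly random subsets. Then $Y'$ is independent of $|Y_I|$. By Hoeffding's inequality and \eqref{sample} with $\Omega=I$, the pair $(Y,Y')$ is good outside a negligible event.

Let $\mathcal G$ be the event that the pair is good and $W(Y')\ge e^{-c_1w}$. Markov's inequality and \eqref{Wbound} give $\mathbb P(\mathcal G^c)\le e^{-cw}$. By H\"older's inequality and \eqref{crude},
\[
\E[U_A(Y)^{-s};\mathcal G^c]\le n^{2\vartheta}\,\mathbb P(\mathcal G^c)^{\eta/(1+\eta)}=o(1/n).
\]
Put $\Theta=\E\big[\tilde R(Y)^{-s};\ \big||Y_I|-b|I|\big|\le w\sqrt n\big]$. By \eqref{UA} and independence,
\[
\E[U_A(Y)^{-s};\mathcal G]\le(1+O(sn^{-1/10}))\,\Theta\,\E W(Y)^{-s}.
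\]
By \eqref{Z}, $F(A)/\mathcal Z$ is at most the sum of these two expectations.

For typical $y$, the weight of a sample from $K(\cdot,y)$ has mean $pn+\rho|y|\le(\frac12-c)n$. Hence $u_B(y)\le e^{-cn}$, and $\Phi(u_B(y))\ge(1-1/n)u_B(y)^{-s}$ for both choices of $\Phi$. Restrict the sum defining $F(B)$ to typical $y$. Using \eqref{UB}, and separately $U_B\le1$, we find
\[
F(B)/\mathcal Z\ge(1-O(sn^{-1/10}))\Theta,\qquad F(B)/\mathcal Z\ge\tfrac12 .
\]
Dividing and applying \eqref{Wbound} completes the proof.
\end{proof}

\subsection{From the approximate inequality to the exact one}

Continue to assume $s\ell\le\log^3n$. Suppose that $A\ne B$ is shifted, $|A|=|B|$ and $F(A)\ge F(B)$. Put $d=v^+=v^->0$. Then $\Gamma(A)=1+(\kappa_+-\kappa_-)d$, and Proposition \ref{approx} gives $d=O(n^{-1/25})$. The value of $d$ might be exponentially small, so we amplify the difference between $A$ and $B$ until the proposition can detect it.

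Let $\delta=n^{-1/50}$ and $m=\lfloor\delta/d\rfloor$, so that $md=(1-o(1))\delta$. Let $A_1,\dots,A_m$ be the images of $A$ under independent uniformly random permutations of the coordinates. Set
\[
A^+=B\cup A_1\cup\dots\cup A_m,\qquad A^-=B\cap A_1\cap\dots\cap A_m .
\]
A point of weight $k<r$ lies in $A_i$ with probability $a_k\le a_{r-1}\le2d$. A point of $B$ is missing from $A_i$ with probability at most $1-a_r\le d$.

\emph{Added points.} The expected value of $|A^+\setminus B|/\binom nr$ is
\[
\sum_{k<r}\omega_k\big(1-(1-a_k)^m\big)\ge(1-2\delta)md .
\]
Choose a realization attaining at least this value, shift it by Lemma \ref{shift}, and apply Proposition \ref{approx}. Since $\vartheta\delta\to0$ and $n^{-1/25}=o(\vartheta\delta)$, we get
\[
F(A^+)/F(B)\le1-(\kappa_+-o(1))\vartheta\delta .
\]
For each $y$, the function $t\mapsto\Phi(u_B)-\Phi(u_B+t)$ is increasing, concave and zero at $0$, so it is subadditive. Hence $F(B)-F(A^+)\le m(F(B)-F(A\cup B))$. Therefore
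\begin{equation}\label{plus}
m\,\frac{F(A\cup B)-F(B)}{F(B)}\le-(\kappa_+-o(1))\vartheta\delta .
\end{equation}

\emph{Removed points.} Every realization has $|B\setminus A^-|\le\delta\binom nr$. Its shifted version lies in $B$ and has density at least $1-\delta$ in layer $r$. Proposition \ref{approx} gives
\[
F(A^-)/F(B)\le1+(\kappa_-+o(1))\vartheta\delta .
\]
We claim that
\begin{equation}\label{super}
\E F(A^-)-F(B)\ge(1-o(1))\,m\,\big(F(A\cap B)-F(B)\big).
\end{equation}
Fix $y$, and write
\[
\beta(z)=\Phi((1-z)u_B)-\Phi(u_B),\qquad z_i=\frac{u_{B\setminus A_i}}{u_B},\qquad Z=\frac{u_{B\setminus A^-}}{u_B}.
\]
The $z_i$ are independent and identically distributed, with mean at most $d$. It suffices to prove $\E\beta(Z)\ge(1-o(1))m\,\E\beta(z_1)$ uniformly in $y$.

Write $\beta=\beta_1+\beta_2$, where $\beta_1$ equals $\beta$ on $[0,\frac12]$ and continues along its tangent line. By \eqref{phiprime}, $z(\log\beta_1')'(z)\le2s+1$ for $z\ne\frac12$. Integrating twice gives
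\[
\beta_1((1-\delta)z)\ge(1-\delta)^{2s+2}\beta_1(z).
\]
Decompose $Z=\sum_iZ_i$, where $Z_i$ counts the points of $B$ that are missing from $A_i$ but from no earlier copy. Then $\E[Z_i\mid A_i]\ge(1-\delta)z_i$. The function $\beta_1$ is convex, increasing and zero at $0$. Superadditivity and Jensen's inequality give
\[
\E\beta_1(Z)\ge\sum_i\E\beta_1(Z_i)\ge m(1-\delta)^{2s+2}\,\E\beta_1(z_1).
\]
The function $\beta_2$ is nondecreasing and vanishes on $[0,\frac12]$. Moreover $Z\ge\max_iz_i$ and $\mathbb P(z_j>\frac12)\le2d$. Thus
\[
\E\beta_2(Z)\ge\sum_i\E\big[\beta_2(z_i);\ z_j\le\tfrac12\text{ for all }j\ne i\big]\ge m(1-2\delta)\,\E\beta_2(z_1).
\]
As $s\delta\to0$, adding these bounds and summing over $y$ proves \eqref{super}. Hence
\begin{equation}\label{minus}
m\,\frac{F(A\cap B)-F(B)}{F(B)}\le(\kappa_-+o(1))\vartheta\delta .
\end{equation}

\emph{Conclusion.} Convexity of $\Phi$ gives $F(A)+F(B)\le F(A\cup B)+F(A\cap B)$. Adding \eqref{plus} and \eqref{minus}, we obtain
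\[
m\,\frac{F(A)-F(B)}{F(B)}\le(\kappa_--\kappa_++o(1))\vartheta\delta<0 .
\]
This contradiction, together with Section \ref{large} and Lemma \ref{shift}, proves Theorem \ref{thm1}. \qed

\subsection{Proof of Theorem \ref{thm2} and Proposition \ref{growth}}\label{finish}

For the first case of Theorem \ref{thm2}, take $p_1=p$ and $\alpha_1=\alpha_c(p)-1$. For the second, choose $p_1$ small enough that $\alpha_c(p_1)>\alpha_1$. Theorem \ref{thm1} covers all odd $n\ge n_0$, uniformly in $p\le p_1$ and $\alpha\le\alpha_1$.

Let $n<n_0$ be odd, let $r=(n+1)/2$, and let $A\ne B$ be shifted and balanced. At least one point of $B$ has been replaced by a point of weight below $r$. So for all $y$,
\[
\frac{u_A(y)}{u_B(0)}\ge\frac{u_A(0)}{u_B(0)}\ge1+2^{-n}(e^\ell-1)\ge e^{2^{-n}\ell}.
\]
It follows that $F(A)\le2^ne^{-2^{-n}s\ell}\Phi(u_B(0))<F(B)$ once $s\ell\ge n_02^{n_0}$. This condition holds for fixed $p$ when $\alpha$ is sufficiently negative, and for all $\alpha\le\alpha_1$ when $p$ is sufficiently small. Lemma \ref{shift} finishes the proof of Theorem \ref{thm2}. \qed

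For Proposition \ref{growth}, recall Borell's inequality \cite{borell,morss}. Under the uniform measure, $\|T_pf\|_\alpha\ge\|f\|_t$ whenever $f\ge0$, $\alpha<t<1$ and $\rho^2\le(1-t)/(1-\alpha)$. If $\alpha>\alpha_c$, we may take $t=1-(1-\alpha)\rho^2>0$, which gives the first bound.

If $\alpha<\alpha_c$, then Lemma \ref{shift}, \eqref{Z} and \eqref{crude} give $\mathcal Z\le2^n\mathcal M_n\le n^{2s/q}\mathcal Z$ for large odd $n$. Also $2^{-n}\mathcal Z=e^{s\lambda/2-ns\psi(\lambda)}$. The minimum of $\psi$ on $[0,\infty)$ is $\psi(\lambda)<\psi(0)=0$, and the substitution $h=2t$ shows that $-s\psi(\lambda)=\Lambda$.

Finally, $\lambda\to0$ as $\alpha\uparrow\alpha_c$, so $\Lambda\to0$. Since $\mathcal M_n\ge1$ is nonincreasing in $\alpha$, the statement at $\alpha_c$ follows. \qed

\section{An Example: The Order $\alpha=-1$}\label{example}

At $\alpha=-1$, the quantity $e^{D_2(f)}-1$ is the $\chi^2$-divergence of $P_0^f$ from $P_1^f$. The condition $\alpha<\alpha_c(p)$ becomes $\rho^2>\frac12$, or $p<0.1464\ldots$. For these $p$ and large odd $n$, majority maximizes this divergence among balanced functions. The growth rate has a closed form:
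\[
e^\Lambda=\max_{t\ge0}\frac{\cosh t}{(1-\rho^2)\cosh^2t+\rho^2}=\frac1{2\rho\sqrt{1-\rho^2}} .
\]
For the three noise levels plotted in \cite{bo}, the approximate values are as follows.

\begin{center}
\begin{tabular}{c|c|c}
$p$ & $\alpha_c(p)$ & growth of $\mathcal M_n$ at $\alpha=-1$\\ \hline
$0.21$ & $-1.973$ & bounded by $8.4$\\
$0.068$ & $-0.340$ & exponential, with base $1.149$\\
$0.017$ & $-0.072$ & exponential, with base $2.002$
\end{tabular}
\end{center}

For a dictator, $2^{-n}N_{-1}=1/(2p(1-p))$ in every dimension.

Majority does not win at every negative order. Fix $\alpha<0$ and take $\rho$ small enough that $\alpha>\alpha_c(p)$. Proposition \ref{growth}, applied at a slightly smaller order, gives uniform integrability. The central limit theorem then shows that $2^{-n}N_\alpha(\Maj_n)$ tends to $\E\,\mathcal N(\rho\zeta/\sqrt{1-\rho^2})^\alpha$, where $\zeta$ is a standard normal variable and $\mathcal N$ is its distribution function. As $\rho\to0$, this limit is
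\[
2^{-\alpha}\Big(1+\frac{\alpha(\alpha-1)}{\pi}\rho^2+O(\rho^4)\Big).
\]
The expansion for a dictator has $2$ in place of $\pi$. So at a fixed negative order and sufficiently high noise, the dictator beats majority in all large odd dimensions.

\section{Appendix}

We prove Lemma \ref{shift}. Consider two kinds of reflection $x\mapsto\bar x$. The first flips coordinate $i$, and its preferred side is $\mathcal H=\{x_i=1\}$. The second exchanges coordinates $i<j$, and its preferred side is $\mathcal H=\{x_i=1,x_j=0\}$. Form $A'$ from $A$ by replacing $\bar x$ with $x$ whenever $x\in\mathcal H$, $\bar x\in A$ and $x\notin A$. This operation preserves size and inclusions, and it leaves $B$ unchanged.

Since $K(\bar x,\bar y)=K(x,y)$, the sum $u_A(y)+u_A(\bar y)$ is unchanged for every $y$. In particular $u_A$ is unchanged at the fixed points of the reflection. For $y\in\mathcal H$,
\[
u_A(y)-u_A(\bar y)=\sum_{x\in\mathcal H}\big(1_A(x)-1_A(\bar x)\big)\big(K(x,y)-K(x,\bar y)\big).
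\]
Every second factor is strictly positive, because $x$ is closer to $y$ than to $\bar y$. Passing to $A'$ replaces every first factor by its absolute value. By convexity, $F(A')\ge F(A)$. By strict convexity, equality is impossible if the first factors take both signs. If they do not take both signs, then $A'$ is either $A$ or its reflection.

Each operation that changes the set increases the bounded integer $\sum_{x\in A}\sum_i(n+1-i)x_i$. Repeated operations therefore end at a set $A^*$ that none of them changes, which is a shifted set. If $F(A^*)=F(A)$, then every step was a reflection or the identity, so $A^*$ is equivalent to $A$. \qed

\end{document}
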